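# Optimal rates for conditional expected shortfall when only the conditional distribution function is smooth

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C22, G32

**Keywords:** α-mixing; Expected shortfall; Heavy tails; Local polynomial estimation; Minimax lower bound; Weighted double kernel

## Abstract

This paper determines the minimax rate, in probability and including logarithmic factors, for estimating conditional expected shortfall at a point from a stationary time series. The conditional distribution function has $s$ uniformly bounded derivatives in a $d$-dimensional covariate, the loss has a bounded conditional moment of order $\delta>1$, and the α-mixing coefficients are $O(t^{-\theta})$ with $\theta>1$. The covariate density is bounded above and below, its pairwise densities are bounded, and the constant in these bounds is fixed and sufficiently large. For $s=2$ and $d=1$, the setting of Cai and Wang (2008), the usual rate $n^{-2/5}$ is attainable if and only if $\delta>5/2$ and $5/(2\delta)+2/\theta\le1$. The optimal rate is reached at interior and boundary points by an estimator, tuned to $\delta$ and $\theta$, whose bandwidth shrinks as the loss level grows. Finally, for every $\delta>2$ we give a fixed iid model in which the weighted double kernel estimator misses $n^{-2/5}$ for all deterministic bandwidths with $h\to0$ and $nh\to\infty$.

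## 1. Introduction

Value-at-risk (VaR) is a quantile of a loss distribution, and expected shortfall (ES) is the mean loss beyond that quantile. ES is often preferred because it is coherent in the sense of Artzner et al. (1999) and responds to the size of large losses. Since risk changes with market conditions, both measures are usually wanted conditionally on a covariate, and they must be estimated from dependent data.

A common route to conditional ES (CES) is to estimate the conditional cumulative distribution function (CDF) and plug it in. Scaillet (2005) used Nadaraya–Watson weights. Cai and Wang (2008) introduced the weighted double kernel local linear (WDKLL) estimator, and Kato (2012) studied a version without smoothing in the response. The conditions listed by Cai and Wang are a twice differentiable conditional CDF, more than two conditional moments, bounded pairwise densities and polynomial α-mixing. They report the rate $n^{-2/5}$ for both conditional VaR and CES. Their bias formula for CES, however, contains the second derivative of a tail integral, and the listed conditions do not imply that this derivative exists.

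We ask what rate such conditions actually allow. As far as we know, the literature does not answer this question.

- Olma (2021) assumes that the target curve itself is smooth. Dombry et al. (2023) assume Hölder continuity in Wasserstein distance, which passes directly to CES. Both obtain the regression rate of Stone (1980) for iid data.
- Schmidt-Hieber and Zamolodtchikov (2024) and Kunkel et al. (2026) give minimax results for the conditional distribution as a whole.
- Linton and Xiao (2013) derive limit theory for ES under infinite variance, and Bartl and Eckstein (2024) study optimal estimation of unconditional ES.
- For mixing data, Masry and Fan (1997) and Deb and Mukherjee (2024) give sufficient conditions under which iid rates persist.

This paper makes three contributions. The first is a lower bound for all estimators. It is the largest of three terms, two of which are caused by the tail. In the setting of Cai and Wang, with $\delta$ moments and mixing exponent $\theta$, the exponent of the rate is
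$$
\min\left\{\frac25,\ \ \frac{2-1/\delta}{4+2/\theta},\ \ \frac{2(1-1/\delta)}{3(1+1/\theta)}\right\}. \tag{1}
$$
Thus $n^{-2/5}$ needs more than $5/2$ moments even for iid data. Also, for every finite $\theta$ there are $\delta>2$ for which dependence costs a power of $n$, although the pairwise densities are bounded.

The second contribution is an estimator that attains the bound for every integer smoothness, every dimension, all $\delta>1$ and all $\theta>1$, including the logarithmic factor on a critical curve. The third is an example showing that the WDKLL estimator can miss $n^{-2/5}$ by a power of $n$ even where that rate is attainable.

Section 2 defines the estimator, and Section 3 states the assumptions and the minimax rate. Section 4 treats bandwidth choice and the example. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Nonparametric estimating procedures

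Let $\{(X_t,Y_t);\,1\le t\le n\}$ come from a strictly stationary process, where $Y_t$ is the loss and $X_t\in\mathbb R^d$. Fix $p\in(0,1)$ and a point $x$ of $D=[0,1]^d$, which may lie on the boundary. Write $S(y\mid u)=P(Y_t>y\mid X_t=u)$ and $\nu_p(x)=\inf\{y:S(y\mid x)\le p\}$. By Rockafellar and Uryasev (2002), CES is
$$
\mu_p(x)=\min_{z\in\mathbb R}\Big\{z+p^{-1}\int_z^\infty S(y\mid x)\,dy\Big\}, \tag{2}
$$
and the minimum is attained at $\nu_p(x)$. For a continuous conditional law, (2) equals $E[Y_t\mid Y_t\ge\nu_p(x),X_t=x]$. If $E(|Y_t|^\delta\mid X_t=x)\le M$ with $\delta>1$ and $M\ge1$, Markov's inequality gives
$$
|\nu_p(x)|\le B:=M/\min(p,1-p).
$$

As $y$ grows, the variance of $I(Y_t>y)$ falls, but the curvature of $S(y\mid\cdot)$ need not. This suggests using *smaller* bandwidths further out in the tail. We cut the loss axis into layers
$$
I_0=[-B,B),\qquad I_k=[2^{k-1}B,\,2^kB),\quad 1\le k\le K,
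$$
and give layer $k$ its own bandwidth $h_k$. Dyadic layers are familiar from Fournier and Guillin (2015). Patschkowski and Rohde (2016) exploit the smaller variance of a small target in density estimation.

Let $W\ge0$ be a bounded kernel supported in $[-1,1]^d$ and bounded away from zero near the origin. For an integer $s\ge1$, let $\mathbf z(u)$ be the vector of monomials of degree less than $s$, and let $\mathbf e=\mathbf z(0)$. Put $v_k=h_k^d$ and
$$
W_{k,t}=W\Big(\frac{X_t-x}{h_k}\Big)I(X_t\in D),\qquad 
\mathbf z_{k,t}=\mathbf z\Big(\frac{X_t-x}{h_k}\Big),\qquad 
\widehat\Gamma_k=\frac1{nv_k}\sum_{t=1}^nW_{k,t}\mathbf z_{k,t}\mathbf z_{k,t}'.
$$
The local polynomial estimator (Fan and Gijbels, 1996) on layer $k$ is
$$
\widetilde S(y\mid x)=\mathbf e'\widehat\Gamma_k^{-1}\frac1{nv_k}\sum_{t=1}^nW_{k,t}\mathbf z_{k,t}I(Y_t>y),\qquad y\in I_k,
$$
set to zero if $\widehat\Gamma_k$ is singular. The *layered estimator* of CES is
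$$
\widetilde\mu_p(x)=\min_{|z|\le B}\Big\{z+p^{-1}\int_z^{2^KB}\widetilde S(y\mid x)\,dy\Big\}. \tag{3}
$$
The function $\widetilde S(\cdot\mid x)$ need not be monotone. This does no harm, because (3) does not invert it.

## 3. Statistical properties

Fix integers $s,d\ge1$ and numbers $\delta\in(1,\infty)$, $\theta\in(1,\infty]$ and $M\ge1$. Let $\mathcal P$ be the class of stationary processes that satisfy the following conditions.

**Assumption A.**

- **A1.** $X_t$ has a density $g$ with $1/M\le g\le M$ on $D$.
- **A2.** For every $y$, $S(y\mid\cdot)$ is $s$ times continuously differentiable on $D$, and its partial derivatives of orders $1,\dots,s$ are bounded by $M$.
- **A3.** $E(|Y_t|^\delta\mid X_t=u)\le M$ for $u\in D$.
- **A4.** For $t\ge2$, $(X_1,X_t)$ has a density $g_{1,t}\le M$ on $D\times D$.
- **A5.** The α-mixing coefficients satisfy $\alpha(t)\le Mt^{-\theta}$ for $t\ge1$. The value $\theta=\infty$ means that the data are iid.

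**Remark 1.** For $s=2$ and $d=1$, these are uniform versions of the design, covariate smoothness, moment and mixing conditions of Cai and Wang (2008). They also assume smoothness in $y$ and a bounded conditional density of $(Y_1,Y_t)$ given $(X_1,X_t)$. Adding those conditions would not change the rate, because in our lower bound all these conditional laws are mixtures of normal laws with identity covariance.

Write $a=1/\delta$, $b=1/\theta$ and $\tau=d/s$. Let
$$
(\tau_*,b_*)=\begin{cases}(\tau,\,b),&d<s,\\ (1,\,0),&d\ge s,\end{cases}
\qquad\qquad 
\delta_*=\frac{2+\tau(1+b_*)}{1-b_*}.
$$
Define the exponents
$$
r_0=\frac1{2+\tau},\qquad r_1=\frac{1-a\tau_*}{2+2b\tau_*},\qquad r_2=\frac{1-a}{(1+\tau)(1+b_*)},
$$
and the rate
$$
\varepsilon_n=\max\{n^{-r_0},\ n^{-r_1},\ n^{-r_2}L_n\},\qquad 
L_n=\begin{cases}(\log n)^{1-a-r_2},&\delta=\delta_*,\\ 1,&\delta\ne\delta_*.\end{cases} \tag{4}
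$$
We begin with the lower bound.

**Theorem 1.** *There are $M_0<\infty$ and $c>0$, depending only on $(s,d,\delta,\theta,p)$, such that for $M\ge M_0$, every $x\in D$ and all large $n$,*
$$
\inf_{T_n}\ \sup_{P\in\mathcal P}\ P\big(|T_n-\mu_p(x)|\ge\varepsilon_n/8\big)\ge c,
$$
*where the infimum is over all estimators.*

Next we tune the layered estimator. With $\varepsilon=\varepsilon_n$, set
$$
K=\Big\lceil\frac{\log_2(1/\varepsilon)}{\delta-1}\Big\rceil,\qquad 
k_*=\Big\lceil\frac{\tau_*\log_2(1/\varepsilon)}{\delta-\tau_*}\Big\rceil\le K, \tag{5}
$$
$$
h_k=(2^{-k}\omega_k\varepsilon)^{1/s},\qquad 
\omega_k=\frac1K+\frac1{(1+\min\{k,\,|k-k_*|,\,K-k\})^2}. \tag{6}
$$

**Theorem 2.** *For every $M\ge1$ and $x\in D$, the estimator (3) with tuning (5)–(6) satisfies*
$$
\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ P\big(|\widetilde\mu_p(x)-\mu_p(x)|>C\varepsilon_n\big)=0.
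$$

**Corollary 1.** *For $M\ge M_0$, the minimax rate is the regression rate $n^{-s/(2s+d)}$ if and only if*
$$
\delta>2+\frac ds\qquad\text{and}\qquad\frac{2+d/s}{\delta}+\frac2\theta\le\max\Big(1,\frac ds\Big). \tag{7}
$$

**Remark 2.** Each exponent comes from its own part of the loss distribution. The exponent $r_0$ comes from losses of ordinary size. The exponent $r_2$ comes from losses so large that the sample holds only about one of them near $x$, or one run of them when $d<s$. For $d<s$, the exponent $r_1$ comes from an intermediate level, at which the tail probability equals the volume of the smoothing window. In our construction, this is the level from which A4 allows a fixed share of the exceedances in the window to arrive in long runs.

**Remark 3.** For $s=2$ and $d=1$, (4) gives (1), with $\delta_*=(5+b)/(2-2b)$. For iid data the minimax rate is
$$
n^{-2/5}\ \ (\delta>5/2),\qquad n^{-2/5}(\log n)^{1/5}\ \ (\delta=5/2),\qquad n^{-2(\delta-1)/(3\delta)}\ \ (\delta<5/2).
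$$
Some values of the exponent (1) follow.

| | $\theta=3$ | $\theta=8$ | iid |
|---|---|---|---|
| $\delta=2$ | $1/4$ | $8/27$ | $1/3$ |
| $\delta=3$ | $1/3$ | $20/51$ | $2/5$ |
| $\delta=5$ | $27/70$ | $2/5$ | $2/5$ |

The entries $20/51$ and $27/70$ come from $r_1$ alone. The pair $\delta=3$, $\theta=8$ meets the moment and mixing conditions B3–B5 of Cai and Wang with $h\asymp n^{-1/5}$; take $\delta_2=5/2$ and $\delta_3=3$ in their notation. For that pair, $n^{-2/5}$ is attainable with independent data but not over the mixing class.

**Remark 4.** The effect of dependence changes at $d=s$. If $d\le s$ and $\delta\le2+d/s$, every finite $\theta$ gives a smaller exponent than independence does. If $d>s$ and $\theta\ge2s/(d-s)$, then $r_1\ge r_2$, so dependence has no effect on the rate for any $\delta$.

**Remark 5.** Theorem 2 allows $X_t=Y_{t-1}$ whenever Assumption A holds. The processes used for Theorem 1 have a covariate that is not a lag of the loss. We make no claim of optimality over purely autoregressive models.

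## 4. Bandwidth choice and an example

### 4.1. Bandwidth selection

The tuning (5)–(6) uses $\delta$ and $\theta$. In the interior of the region (7), neither has to be known.

**Theorem 3.** *Suppose that both inequalities in (7) are strict. Take*
$$
h_k=n^{-1/(2s+d)}\{2^k(1+k)^2\}^{-1/s},\qquad K=\Big\lceil\frac{r_0\log_2n}{1+\tau}\Big\rceil .
$$
*Then the conclusion of Theorem 2 holds with $\varepsilon_n=n^{-s/(2s+d)}$.*

For $s=2$, this rule divides the usual bandwidth by roughly the square root of the loss level.

### 4.2. An example

Let $d=1$. The WDKLL estimator $\widehat\mu_p(x)$ is the ES of the CDF $\sum_tW_{c,t}\,G((y-Y_t)/h_0)$. Here $G$ is the CDF of a symmetric, bounded, compactly supported density, and $W$ is also such a density. The weights, taken from Cai (2002), sum to one and satisfy
$$
W_{c,t}\propto\frac{W((X_t-x)/h)}{1+\lambda u_t},\qquad u_t=\frac{X_t-x}h\,W\Big(\frac{X_t-x}h\Big),
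$$
where $\lambda$ solves $\sum_tu_t/(1+\lambda u_t)=0$ with all $1+\lambda u_t>0$. One bandwidth $h$ serves every loss level.

**Example 1.** Fix $\delta>2$ and $\gamma\in(2-2/\delta,\,2)$, and put $\ell=\gamma/(1-1/\delta)>2$. The data are iid, $X_t$ is uniform on $[0,1]$, and $x=1/2$. Given $X_t=u$, with $r=|u-x|$, the loss is $N(0,r^{-2\ell/\delta})$ with probability $r^\ell$ and $N(0,1)$ otherwise.

**Theorem 4.** *Example 1 satisfies Assumption A with $s=2$, $\theta=\infty$ and some $M$. For all deterministic bandwidths with $h\to0$, $nh\to\infty$ and $h_0>0$, there is $c>0$ such that*
$$
\liminf_{n\to\infty}P\big(\widehat\mu_p(x)-\mu_p(x)\ge c\{h^\gamma+(nh)^{-1/2}\}\big)\ge1/3 .
$$

**Remark 6.** We have $h^\gamma+(nh)^{-1/2}\ge n^{-\gamma/(2\gamma+1)}$, so the WDKLL estimator is polynomially slower than $n^{-2/5}$ in this model. When $\delta>5/2$, the estimator of Theorem 3 attains $n^{-2/5}$ in the same model.

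Example 1 meets Assumptions A and B of Cai and Wang (2008) when $h\asymp n^{-1/5}$, $h_0=o(h)$ and $nh_0\to\infty$. For their B5, take $\delta_3=\delta$ and $\delta_2$ close to $\delta$. Their Theorem 4 and Remarks 8–9 therefore require smoothness of the tail integral as a separate assumption, and no finite number of moments can replace it.

## 5. Proofs of Theorems

We write $\lesssim$ for an inequality up to a constant that depends only on the fixed parameters, and $\asymp$ when it holds both ways. The norm on $\mathbb R^d$ is the maximum norm. We first list three lemmas, which are proved in the Appendix.

Let $U_k=\{u\in D:\|u-x\|\le h_k\}$. For numbers $q_k\in[0,1]$ and $\beta\in[0,1)$, put
$$
A_k(\beta)=4^kq_k^{1-\beta}v_k^{-1-\beta}.
$$

**Lemma 1.** *Assume A1, A4 and A5. Let $h_k\le1$ and $v_k\lesssim v_j$ for $0\le j\le k\le K$. Suppose that*
$$
|\xi_k(u,y)|\lesssim2^kv_k^{-1}I(u\in U_k),\qquad E|\xi_k(X_1,Y_1)|\lesssim2^kq_k,
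$$
*and let $\Xi=n^{-1}\sum_{t=1}^n\sum_{k=0}^K\{\xi_k(X_t,Y_t)-E\xi_k(X_t,Y_t)\}$. Then*

*(a)* $\ nE\Xi^2\lesssim\sum_kA_k(0)+\sum_k\min\{4^kv_k^{-2b},A_k(b)\}$;

*(b)* $\ E|\Xi|\lesssim\{n^{-1}\sum_kA_k(0)\}^{1/2}+2^Kn^{-1/(2+2b)}$.

**Lemma 2.** *Under Assumption A and (5)–(6), let $q_0=1$ and $q_k=\sup_{u\in U_k}S(2^{k-1}B\mid u)$ for $k\ge1$. Then, for large $n$, any functions $\xi_k$ as in Lemma 1 satisfy $E|\Xi|\lesssim\varepsilon_n$.*

The last lemma has its own bandwidths and tail probabilities, indexed by $j$.

**Lemma 3.** *There is $y^\circ=y^\circ(d,\delta,p)$ with the following property. Let $\varepsilon\in(0,1)$, $y_1\ge y^\circ$, $\beta\in\{0,b\}$, and let $J\ge1$ be an integer. For $1\le j\le J$ put*
$$
y_j=2^{s(j-1)}y_1,\quad q_j=\frac{y_j^{-\delta}}J,\quad h_j^s=\frac{\varepsilon}{Jy_j},\quad v_j=h_j^d,\quad \zeta_j=\frac{h_j^s}{q_j}=\varepsilon y_j^{\delta-1}.
$$
*Let $\rho\in[v_1,1]$ and $\pi_j=v_jq_j/\rho$. Suppose that, for a constant $C_0$,*

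*(i)* $\zeta_J\le1$;

*(ii)* $\beta=0$ *or* $\rho\sum_jq_j/v_j\le C_0$;

*(iii)* $n\sum_j\zeta_j^2\pi_j^{1+\beta}\le C_0$.

*Then there are $M_0$ and $c>0$, depending only on $(s,d,\delta,\theta,C_0)$, such that $\inf_{T_n}\sup_{\mathcal P}P(|T_n-\mu_p(x)|\ge\varepsilon/8)\ge c$ for $M\ge M_0$.*

**Proof of Theorem 1.** We apply Lemma 3 to each term of (4), with $n$ large. In Cases 1–4, $J=1$ and the index is dropped.

*Case 1: $\varepsilon=n^{-r_0}$.* Take $y=y^\circ$, $\rho=1$ and $\beta=0$. Then $\zeta\asymp\varepsilon$ and $\pi\asymp\varepsilon^\tau$, so $n\zeta^2\pi\asymp1$.

*Case 2: $\varepsilon=n^{-r_2}$.* Take $y=\varepsilon^{-1/(\delta-1)}$, $\rho=1$ and $\beta=b_*$. Then $\zeta=1$, $q=h^s=\varepsilon^{1/(1-a)}$ and $v=q^\tau$. Hence $n\pi^{1+\beta}=nq^{(1+\tau)(1+b_*)}=1$. If $\beta>0$, then $\tau<1$ and $q\le v$, which gives (ii).

*Case 3: $\varepsilon=n^{-r_1}$ and $\tau<1$.* Take $y=\varepsilon^{-\tau/(\delta-\tau)}$, $\rho=1$ and $\beta=b$. Condition (i) holds because $\tau/(\delta-\tau)<1/(\delta-1)$. Also $h^s=\varepsilon^{1/(1-a\tau)}$ and $q=v$, which gives (ii). Finally, $\pi=v^2$ and $n\zeta^2\pi^{1+b}=n(h^s)^{2+2b\tau}=1$.

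*Case 4: $\varepsilon=n^{-r_1}$ and $\tau\ge1$.* Take $y=\varepsilon^{-1/(\delta-1)}$ and $\beta=b$, so that $\zeta=1$, $q=\varepsilon^{1/(1-a)}$ and $v=q^\tau\le q$. Take $\rho=v/q$. Then (ii) holds, $\pi=q^2$ and $n\pi^{1+b}=1$.

*Case 5: $\delta=\delta_*$ and $\varepsilon=n^{-r_2}L_n$.* Take $\rho=1$ and $\beta=b_*$. Let $y_1=\varepsilon^{-\tau/(\delta-\tau)}$ if $\tau<1$, and $y_1=y^\circ$ otherwise. Let $J$ be the largest integer with $y_J\le\varepsilon^{-1/(\delta-1)}$. Then (i) holds and $J\asymp\log n$. If $\beta>0$, then $\tau<1$ and $q_j/v_j=J^{\tau-1}(y_1/y_j)^{\delta-\tau}$, which gives (ii).

The equation $\delta=\delta_*$ implies
$$
1/r_2=2+\tau(1+b_*). \tag{8}
$$
It also makes the power of $y_j$ in $\zeta_j^2\pi_j^{1+b_*}$ vanish, since that power is $\delta(1-b_*)-2-\tau(1+b_*)$. Therefore
$$
n\sum_j\zeta_j^2\pi_j^{1+b_*}=n\varepsilon^{1/r_2}J^{1-(1+\tau)(1+b_*)}=n\varepsilon^{1/r_2}J^{-(1-a-r_2)/r_2}\asymp1.
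$$

For each $n$, $\varepsilon_n$ equals one of these values of $\varepsilon$. This proves the theorem. □

**Proof of Theorem 2.** All $O_p$ statements below are uniform over $\mathcal P$. Write $\varepsilon=\varepsilon_n$. By (2), (3) and A3,
$$
p|\widetilde\mu_p(x)-\mu_p(x)|\le\int_{I_0}|\widetilde S-S|\,dy+\Big|\sum_{k=1}^K\int_{I_k}(\widetilde S-S)\,dy\Big|+O(2^{-K(\delta-1)}), \tag{9}
$$
where $\widetilde S$ and $S$ are evaluated at $(y\mid x)$. The last term is $O(\varepsilon)$.

First we control the design matrices. Let $\Gamma_k=E\widehat\Gamma_k$. For large $n$, every set $(D-x)/h_k$ contains a unit cube with a vertex at the origin. By A1, the eigenvalues of $\Gamma_k$ are therefore bounded away from zero and infinity. Since $2^{-K}\varepsilon\asymp\varepsilon^{1/(1-a)}\ge n^{-1/(1+\tau)}$ and $\omega_k\ge1/K$,
$$
nv_k\gtrsim n^{1/(1+\tau)}(\log n)^{-2\tau}. \tag{10}
$$
Lemma 1(b), applied to a single layer with bandwidth $h_k$ and $q_0=1$, gives
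$$
E\|\widehat\Gamma_k-\Gamma_k\|\lesssim(nv_k)^{-1/2}+n^{-1/(2+2b)}.
$$
As $K\lesssim\log n$, we obtain $\Delta:=\max_k\|\widehat\Gamma_k-\Gamma_k\|=O_p(n^{-c})$ for some $c>0$.

When $\Delta$ is small, the local polynomial weights have bounded absolute sum and reproduce polynomials of degree less than $s$. By A2 and Taylor's theorem, uniformly in $k$ and $y\in I_k$,
$$
\widetilde S(y\mid x)-S(y\mid x)=\mathbf e'\widehat\Gamma_k^{-1}V_k(y)+O(h_k^s),
$$
where
$$
V_k(y)=\frac1{nv_k}\sum_tW_{k,t}\mathbf z_{k,t}\{I(Y_t>y)-S(y\mid X_t)\}.
$$
The remainders contribute $O(\sum_k2^kh_k^s)=O(\varepsilon\sum_k\omega_k)=O(\varepsilon)$ to (9).

For $k\ge1$ put $V_k=\int_{I_k}V_k(y)\,dy$. We have
$$
0\le\int_{I_k}I(Y_t>y)\,dy\le2^kB\,I(Y_t>2^{k-1}B).
$$
Hence each bounded linear combination of the coordinates of $V_k$ is the sample mean of a centered function $\xi_k$ satisfying the conditions of Lemma 2. The same is true of $V_0(y)$ for each $y$. Applying Lemma 2 to all layers together, and to one layer at a time, gives
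$$
E\Big|\sum_{k=1}^K\mathbf e'\Gamma_k^{-1}V_k\Big|\lesssim\varepsilon,\qquad 
\max_{k\ge1}E\|V_k\|\lesssim\varepsilon,\qquad 
E\int_{I_0}\|V_0(y)\|\,dy\lesssim\varepsilon. \tag{11}
$$
Replacing $\Gamma_k^{-1}$ by $\widehat\Gamma_k^{-1}$ in the first sum changes it by $O(\Delta\sum_k\|V_k\|)=O_p(n^{-c}K\varepsilon)=o_p(\varepsilon)$. Thus every term of (9) is $O_p(\varepsilon)$. □

**Proof of Corollary 1.** Direct calculation shows that $r_1\ge r_0$ is equivalent to the second inequality in (7). Likewise, $r_2>r_0$ is equivalent to $(2+\tau)a+(1+\tau)b_*<1$.

If $b_*>0$, then $\tau<1$, and the second inequality in (7) implies both $r_2>r_0$ and $\delta>2+\tau$. If $b_*=0$, then $r_2-r_0$ has the sign of $\delta-2-\tau$. In the remaining case $\delta=2+\tau=\delta_*$, we have $L_n\to\infty$. □

**Proof of Theorem 3.** Now $h_k^s=2^{-k}\omega_k\varepsilon$ with $\varepsilon=n^{-r_0}$ and $\omega_k=(1+k)^{-2}$. The strict inequalities give $r_1>r_0$ and $r_2>r_0$. Let $K'$ and $k_*$ be the two integers in (5). Then $K'\le K$, because $\delta-1>1+\tau$.

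The last term in (9) is again $O(\varepsilon)$, and (10) holds because $2^{-K}\varepsilon\asymp n^{-1/(1+\tau)}$. So it suffices to prove (11), that is, to show $E|\Xi|\lesssim\varepsilon$.

By A3, $q_k\lesssim2^{-k\delta}$. The layers $k>K'$ therefore contribute at most $C\sum_{k>K'}2^kq_k\lesssim\varepsilon$ to $E|\Xi|$. For the other layers,
$$
\sum_kA_k(0)\lesssim\varepsilon^{-\tau}\sum_k(1+k)^{2\tau}2^{k(2+\tau-\delta)}\lesssim\varepsilon^{-\tau}=n\varepsilon^2 .
$$
If $\tau\ge1$, Lemma 1(b) finishes the proof, since $\varepsilon\ge n^{-r_1}$ gives $2^{K'}n^{-1/(2+2b)}\lesssim\varepsilon$.

If $\tau<1$, split the second sum in Lemma 1(a) at $k_*$. Use the first entry of the minimum up to $k_*$ and the second entry beyond it. Apart from powers of $\log n$, the terms in each part are bounded by a geometric sequence, whose maximum is at an endpoint. The endpoint values are computed in (A.3) and (A.4), with $K'$ in place of $K$. The sum is thus at most
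$$
C(\log n)^C\varepsilon^2(\varepsilon^{-1/r_1}+\varepsilon^{-1/r_2})=o(n\varepsilon^2). \qquad\square
$$

**Proof of Theorem 4.** Let $\bar\Phi$ be the standard normal survival function and let $e\sim N(0,1)$. Then
$$
S(y\mid u)=\bar\Phi(y)+r^\ell\{\bar\Phi(yr^{\ell/\delta})-\bar\Phi(y)\}.
$$
The functions $z\bar\Phi'(z)$ and $z^2\bar\Phi''(z)$ are bounded. So the first two derivatives in $u$ are $O(r^{\ell-1})$ and $O(r^{\ell-2})$ uniformly in $y$, and they extend continuously to $u=x$. Also $E(|Y_t|^\delta\mid X_t=u)\le2E|e|^\delta$. Hence Assumption A holds.

Put $\nu=\nu_p(x)$ and $m(u)=E[(Y_t-\nu)_+\mid X_t=u]$. As $r\to0$,
$$
m(u)-m(x)=r^\ell\{E(r^{-\ell/\delta}e-\nu)_+-E(e-\nu)_+\}=(2\pi)^{-1/2}r^\gamma\{1+o(1)\}. \tag{12}
$$

Next we bound $\lambda$, following Owen (1990). With probability tending to one the $u_t$ take both signs, so $\lambda$ exists. Its defining equation gives
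$$
|\lambda|\sum_tu_t^2\le\big(1+|\lambda|\max_t|u_t|\big)\Big|\sum_tu_t\Big|.
$$
The $u_t$ are bounded and, for large $n$, centered. Moreover $\sum_tu_t=O_p(\sqrt{nh})$, and $(nh)^{-1}\sum_tu_t^2$ has a positive limit in probability. Thus $\lambda=o_p(1)$ and, uniformly in $t$,
$$
W_{c,t}=(nh)^{-1}W((X_t-x)/h)\{1+o_p(1)\}. \tag{13}
$$

Let $\Lambda(z)=z+p^{-1}\sum_tW_{c,t}(Y_t-z)_+$. Smoothing in $y$ adds independent centered noise, so (2) and Jensen's inequality give $\widehat\mu_p(x)\ge\min_z\Lambda(z)$. The minimum is attained at the upper $p$-quantile $\bar\nu$ of $\bar S(y)=\sum_tW_{c,t}I(Y_t>y)$.

Conditioning on the covariates shows that $\bar S(y)-\bar\Phi(y)=O_p(h^2+(nh)^{-1/2})$ for each $y$. Hence $\bar\nu\to\nu$ in probability. By convexity,
$$
\widehat\mu_p(x)\ge\Lambda(\nu)+\{1-\bar S(\nu)/p\}(\bar\nu-\nu)=\Lambda(\nu)+o_p(h^2+(nh)^{-1/2}).
$$
Finally,
$$
p\{\Lambda(\nu)-\mu_p(x)\}=\sum_tW_{c,t}\{m(X_t)-m(x)\}+\sum_tW_{c,t}\{(Y_t-\nu)_+-m(X_t)\}.
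$$
By (12) and (13), the first sum is $c_1h^\gamma\{1+o_p(1)\}$ with $c_1>0$.

Given the covariates, the variables $(Y_t-\nu)_+-m(X_t)$ are independent and centered, with bounded $\delta$th moments. Because $\delta>2$, their variances tend to $\operatorname{Var}(e-\nu)_+>0$ uniformly over the window. By (13) and Lyapunov's theorem, $\sqrt{nh}$ times the second sum has a nondegenerate centered normal limit. The assertion follows for small $c$. □

## Appendix. Proofs of Lemmas

We use two standard facts. First, if $V$ and $V'$ are measurable with respect to σ-fields with mixing coefficient $\alpha$, then
$$
|\operatorname{Cov}(V,V')|\le4\alpha\|V\|_\infty\|V'\|_\infty,\qquad 
|\operatorname{Cov}(V,V')|\le6\alpha^{1/2}\|V\|_2\|V'\|_\infty; \tag{A.1}
$$
see Hall and Heyde (1980, Theorem A.5 and Corollary A.1). Second, if two laws have Kullback–Leibler divergence at most $C$, every test between them has an error probability of at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2).

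**Proof of Lemma 1.** For $j\le k$, let $C_{jk}(t)$ be the absolute covariance of $\xi_j$ and $\xi_k$ at lag $t\in\mathbb Z$. At every lag,
$$
C_{jk}(t)\le2\|\xi_j\|_\infty E|\xi_k|\lesssim2^{j+k}q_k/v_k.
$$
For $t\ne0$, A1 and A4 give $C_{jk}(t)\lesssim2^{j+k}$, and (A.1) gives $C_{jk}(t)\lesssim2^{j+k}\alpha(|t|)/v_k^2$. Thus
$$
C_{jk}(t)\lesssim2^{j+k}v_k^{-2}\min\{v_k^2,\ v_kq_k,\ \alpha(|t|)\},\qquad t\ne0.
$$
Since $\theta>1$, we have $\sum_{t\ge1}\min\{z,\alpha(t)\}\lesssim z^{1-b}$ for $0\le z\le1$. Summing over $t$ and $j\le k$ proves (a).

For (b), cut the sample into $N\le2n/T$ consecutive blocks of length $T=\lceil n^{b/(1+b)}\rceil$, the last possibly shorter. Let $G_i$ be the contribution of block $i$ to $n\Xi$. The first two covariance bounds give
$$
\|G_i\|_2^2\lesssim\sigma^2:=T\sum_kA_k(0)+T^24^K.
$$
Let $\mathcal F_i$ be generated by the first $i$ blocks, and let it be trivial for $i\le0$. The variables $G_i-E(G_i\mid\mathcal F_{i-2})$ are orthogonal along even $i$ and along odd $i$. Applying (A.1) to $G_i$ and the sign of $E(G_i\mid\mathcal F_{i-2})$ gives $E|E(G_i\mid\mathcal F_{i-2})|\lesssim\alpha(T)^{1/2}\sigma$. As $N\alpha(T)\lesssim1$,
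$$
nE|\Xi|\lesssim\{N^{1/2}+N\alpha(T)^{1/2}\}\sigma\lesssim(n/T)^{1/2}\sigma .
$$
This is (b), because $T/n\asymp n^{-1/(1+b)}$. □

**Proof of Lemma 2.** Write $\varepsilon=\varepsilon_n$. We have $\omega_k\le(1+|k-j|)^2\omega_j$. Hence $v_k\lesssim v_j$ for $j\le k$, and Lemma 1 applies.

*Step 1: the layers share one moment bound.* Put $\bar q_k=2^{k\delta}q_k$. We claim that
$$
\sum_{k=0}^K\bar q_k\lesssim1. \tag{A.2}
$$
Fix $k\ge1$, and let $f=S(2^{k-1}B\mid\cdot)$ and $l=2^{-k\delta/s}$. By A3, $0\le f\lesssim l^s$ on $D$.

It follows that $\|\nabla f\|\lesssim l^{s-1}$. For $s=1$ this is A2. For $s\ge2$, take any point of $D$ and a subcube of side $l$ containing it. The Taylor polynomial of degree $s-1$ at that point is $O(l^s)$ on the subcube, and equivalence of norms on polynomials bounds its gradient.

Consequently,
$$
\bar q_k\lesssim2^{k\delta}S(2^{k-1}B\mid x)+h_k/l .
$$
The first terms have a bounded sum by A3. For the second, $h_k/l=(\omega_k\varepsilon2^{k(\delta-1)})^{1/s}\lesssim2^{-(K-k)(\delta-1)/s}$. This proves (A.2).

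*Step 2: values at the endpoints.* Put
$$
\kappa(\beta)=2+\tau(1+\beta)-\delta(1-\beta),\qquad R_k(\beta)=\varepsilon^{-\tau(1+\beta)}2^{k\kappa(\beta)}.
$$
Then $A_k(\beta)=\bar q_k^{\,1-\beta}\omega_k^{-\tau(1+\beta)}R_k(\beta)$. Since $2^K\asymp\varepsilon^{-1/(\delta-1)}$, for $\beta\le b_*$ we have
$$
R_0(0)=\varepsilon^{2-1/r_0},\qquad R_K(\beta)\asymp\varepsilon^{2-(1+\tau)(1+\beta)/(1-a)}\le\varepsilon^{2-1/r_2}. \tag{A.3}
$$
If $\tau<1$, then $2^{-k_*\delta}\asymp(2^{-k_*}\varepsilon)^\tau$ and $2^{-k_*}\varepsilon\asymp\varepsilon^{1/(1-a\tau)}$. Hence
$$
R_{k_*}(b)\asymp\varepsilon^{-2b\tau}2^{k_*(2+2b\tau)}\asymp\varepsilon^{2-1/r_1}. \tag{A.4}
$$
By (4), all the quantities in (A.3) and (A.4) are $O(n\varepsilon^2)$.

*Step 3: summation.* For each $k'\in\{0,k_*,K\}$ we have $\omega_k^{-1}\le(1+|k-k'|)^2$. So for $k'\le k''$ in this set, and fixed $\kappa\ne0$ and $c\ge0$,
$$
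\sum_{k=k'}^{k''}\omega_k^{-c}2^{k\kappa}\lesssim2^{k'\kappa}+2^{k''\kappa}. \tag{A.5}
$$
The case $\kappa(b_*)=0$ is the case $\delta=\delta_*$. There we use $\omega_k\ge1/K$, together with $\sum_k\bar q_k^{\,1-b_*}\lesssim K^{b_*}$, which follows from (A.2) and Hölder's inequality. By (8) and (4),
$$
\sum_kA_k(b_*)\lesssim\varepsilon^{-\tau(1+b_*)}K^{\tau(1+b_*)+b_*}=\varepsilon^{2-1/r_2}K^{(1-a-r_2)/r_2}\lesssim n\varepsilon^2. \tag{A.6}
$$

We now check that $\sum_kA_k(0)\lesssim n\varepsilon^2$ in all cases.

- If $\kappa(0)\ne0$, use (A.5) and (A.3).
- If $\kappa(0)=0$ and $b_*=0$, use (A.6).
- If $\kappa(0)=0$ and $b_*>0$, then $r_2=r_0/(1+b)$. The sum is $O(\varepsilon^{-\tau}K^\tau)=O(\varepsilon^2n^{1/(1+b)}K^\tau)=o(n\varepsilon^2)$.

If $\tau\ge1$, Lemma 1(b) completes the proof, because $\varepsilon\ge n^{-r_1}$ gives $2^Kn^{-1/(2+2b)}\lesssim\varepsilon$.

If $\tau<1$, we use Lemma 1(a). By (A.5) and (A.4),
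$$
\sum_{k\le k_*}4^kv_k^{-2b}\lesssim\varepsilon^{-2b\tau}2^{k_*(2+2b\tau)}\lesssim n\varepsilon^2 .
$$
Also $\sum_{k\ge k_*}A_k(b)\lesssim n\varepsilon^2$, by (A.3)–(A.5) if $\kappa(b)\ne0$ and by (A.6) otherwise. □

**Proof of Lemma 3.** The construction draws on two older devices. A small mass placed far in the tail gives lower bounds for a mean (Devroye et al., 2016). Rare long runs show that moment and mixing conditions for the central limit theorem are sharp (Davydov, 1973; Doukhan et al., 1994). Here the runs must also respect A2 and A4, at $J$ scales at once.

Take $y^\circ\ge2^{d+3}$, so that $\sum_jh_j^s\le\sum_jq_j\le2^{-d-3}$. Constants in this proof do not depend on $M$ or $y^\circ$.

*Step 1: two marginal laws.* Let $\psi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $\|u\|\le1/2$ and to zero for $\|u\|\ge1$. Put $\psi_j(u)=\psi((u-x)/h_j)$ and $m_j=\int_D\psi_j$. Then $2^{-d}v_j\le m_j\le\min(1,2^dv_j)$.

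Let $N_0=N(0,1)$ and $N_j=N(y_j,1)$, and put
$$
F=\Big(1-\sum_jq_j\Big)N_0+\sum_jq_jN_j.
$$
On $D\times\mathbb R$ define the laws
$$
Q_0=du\otimes F,\qquad H_j=m_j^{-1}\psi_j(u)\,du\otimes N_j\quad(1\le j\le J).
$$
Let $w_j=m_jq_j$ and $\eta_j=m_jh_j^s=\zeta_jw_j$, with sums $w$ and $\eta$. Since $\psi_j\le1$, the measure $H_0=(Q_0-\sum_jw_jH_j)/(1-w)$ is a probability law.

Set $w_j^{(0)}=w_j$ and $w_j^{(1)}=(1-\eta)w_j+\eta_j$. Mix $H_1,\dots,H_J$ with weights $w_j^{(i)}$, and give $H_0$ the remaining weight. For $i=0$ the mixture is $Q_0$. For $i=1$ it is
$$
Q_1=(1-\eta)Q_0+\sum_j\eta_jH_j .
$$
Under $Q_1$, the covariate density is $g(u)=1-\eta+\sum_jh_j^s\psi_j(u)\in[1/2,2]$. The conditional law of the loss is
$$
\frac{(1-\eta)F+\sum_jh_j^s\psi_j(u)N_j}{g(u)}. \tag{A.7}
$$
The derivatives of $h_j^s\psi_j$ of orders $1,\dots,s$ are uniformly bounded. They vanish outside the sets $\{h_j/2<\|u-x\|<h_j\}$, which are disjoint because $h_{j+1}=h_j/2$. Moreover, $\sum_jh_j^sy_j^\delta\le\sum_jq_jy_j^\delta=1$. Thus $Q_0$ and $Q_1$ satisfy A1–A3 with a fixed constant, and the constant in A3 depends only on $\delta$.

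*Step 2: two processes.* For $i=0,1$ put
$$
\chi_j^{(i)}=\frac{w_j^{(i)}}{1-\sum_{l>j}w_l^{(i)}}.
$$
Since $\pi_j\le q_j\le 2^{-d-3}$, we have $\chi_j^{(i)}\asymp\rho\pi_j$ and $\chi_j^{(i)}\le4w_j\le2^{d+2}\rho\pi_j\le\rho/2$. Let $T_j=\lceil\pi_j^{-\beta}\rceil$, and define $\lambda_j^{(i)}$ by
$$
\rho\{1-\exp(-\lambda_j^{(i)}T_j)\}=\chi_j^{(i)}.
$$
Then $\lambda_j^{(i)}T_j\asymp\pi_j$.

Take the following objects, all independent:

- a Poisson process $\Pi_j$ on $\mathbb R$ with rate $\lambda_j^{(i)}$, for each $j\ge1$;
- a coin with success probability $\rho$, for each $j\ge1$ and $t\in\mathbb Z$;
- a draw from $H_j$, for each $j\ge0$ and $t\in\mathbb Z$.

Say that level $j$ is *on* at time $t$ if its coin succeeds and $\Pi_j$ has a point in $(t-T_j,t]$. This has probability $\chi_j^{(i)}$. Let $Z_t$ be the highest level that is on, or zero if none is. Let $(X_t,Y_t)$ be the draw from $H_{Z_t}$ at time $t$.

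The process is stationary. Since $\prod_{l>j}(1-\chi_l^{(i)})=1-\sum_{l>j}w_l^{(i)}$, we have $P(Z_t=j)=w_j^{(i)}$. So the marginal law is $Q_i$.

*Step 3: conditions A4 and A5.* If $\beta=0$, every $T_j$ equals one and the process is iid. Suppose $\beta=b>0$, and drop the superscript $i$.

For distinct $j,l\ge0$ we have $P(Z_1=j,Z_t=l)\le\chi_j\chi_l$, where $\chi_0=1$. For $j\ge1$ and $t\ge2$ we have $P(Z_1=Z_t=j)\le\rho\chi_j$. The covariate density is at most $2$ under $H_0$ and is $O(1/v_j)$ under $H_j$. Since $\chi_j\asymp v_jq_j$, condition (ii) gives
$$
g_{1,t}\lesssim\Big(1+\sum_jq_j\Big)^2+\rho\sum_jq_j/v_j\lesssim1 .
$$

For mixing, recompute the observations at times $t,t+1,\dots$ after deleting all Poisson points in $(-\infty,0]$. The result is independent of the observations up to time zero. It differs from the original only if some $\Pi_j$ with $T_j>t$ has a point in $(t-T_j,0]$. Now $T_j>t$ implies $\pi_j<t^{-\theta}$, and $\pi_{j+1}\le\pi_j/2$. Therefore
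$$
\alpha(t)\le2\sum_{j:\,T_j>t}\lambda_jT_j\lesssim t^{-\theta}.
$$
Both processes thus lie in $\mathcal P$ for $M\ge M_0$.

*Step 4: divergence.* We have $|w_j^{(1)}-w_j^{(0)}|\le(\zeta_j+\eta)w_j$, and these differences sum to at most $2\eta$. Also $\eta\le2h_1^s\le2\zeta_j$. Hence $|\chi_j^{(1)}-\chi_j^{(0)}|\lesssim\zeta_jw_j$, and so
$$
|\lambda_j^{(1)}-\lambda_j^{(0)}|\,T_j\lesssim\zeta_j\pi_j.
$$
The sample is a function of the processes $\Pi_j$ on $(1-T_j,n]$ and of variables whose law does not depend on $i$. On an interval of length $L$, the divergence between Poisson processes with rates $\lambda'$ and $\lambda$ is at most $L(\lambda'-\lambda)^2/\lambda$. The divergence between the two samples is therefore at most a constant times
$$
\sum_j(n+T_j)\frac{\zeta_j^2\pi_j}{T_j}\le n\sum_j\zeta_j^2\pi_j^{1+\beta}+\sum_j\pi_j\le C_0+1 .
$$

*Step 5: separation.* By Step 1, both conditional VaRs at $x$ lie in an interval $[-B_1,B_1]$ that depends only on $\delta$ and $p$. Choose $y^\circ$ so large that, for $|z|\le B_1$,
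$$
\int(y-z)_+\,(N_j-F)(dy)\ge y_j-2B_1-\int|y|\,F(dy)\ge y_j/2 .
$$
At $u=x$, the law (A.7) equals $F+\sum_j\{h_j^s/g(x)\}(N_j-F)$. By (2), the CES under $Q_1$ exceeds the CES under $Q_0$ by at least $\sum_jh_j^sy_j/4=\varepsilon/4$.

An estimator with error below $\varepsilon/8$ identifies $i$. Step 4 and the testing bound now prove the lemma. □
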